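# Short Proofs and Corrected Constants for the SAT-Loss Error Bound in Partial Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial label learning (PLL), each training input comes with a set of candidate labels that contains its gold label. The paper *Enhancing Deep Partial Label Learning via Casting it to a Satisfiability Problem* states a Rademacher bound on the classification error in terms of a satisfiability (SAT) loss. We show that this bound is false as printed, and we give short proofs of corrected versions. When false labels enter the candidate set independently, the bound holds after multiplication by 2, and no smaller absolute factor works. The proof uses a union bound and a random rounding of signs, with no Lipschitz estimate or contraction inequality. Under the small ambiguity condition alone, a second short argument gives the bound after multiplication by $e$. Both proofs remove the factor that grows with the number of classes.

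## 1 Introduction

A learner with partial labels sees a set $s$ of candidates, exactly one of which is correct. The paper named above, cited below as [SAT], scores a predicted distribution $p$ over $C$ classes by

$$\ell^{SAT}(p,s):=-\log\Big(1-\prod_{j\in s}(1-p_j)\Big).$$

Its main result, Theorem 5.4, concerns $N$ samples with ambiguity degree $\gamma\in(0,1)$. It asserts that, with probability at least $1-\delta$, the classification error $\mathcal R^{01}(f)$ of a hypothesis $f\in\mathcal F$ is at most

$$B(f):=\frac1{1-\gamma}\left(\widehat{\mathcal R}^{SAT}(f)+2\sqrt{(C-1)\gamma+1}\;\Re_N(\mathcal F)+\sqrt{\frac{\log(1/\delta)}{2N}}\right).\tag{1}$$

*Can this be proved as stated?* It cannot: a single fixed classifier can have error $1$ while $B(f)<0.94$ on every sample. We therefore prove the statement with a corrected absolute constant. Our **contributions** are the following.

**Methodology.** We bound the SAT loss from below by simpler losses and do all the probability on those. Neither the logarithm nor the product needs a Lipschitz estimate, and the size of the candidate set never enters.

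**Theory.** We prove $\mathcal R^{01}(f)\le 2B(f)$ under independent flipping (Theorem 5.3), and show that $2$ is optimal (Proposition 5.2). Without independence we prove $\mathcal R^{01}(f)\le eB(f)$ (Theorem 5.5). This covers every distribution allowed in [SAT]. Complete proofs are in Appendix A.

## 2 Related Work

Cour et al. (2011) introduced the ambiguity degree and the comparison of partial and true error behind the factor $1/(1-\gamma)$. We repeat their one-line argument. The proof sketched in [SAT] combines that comparison with a Lipschitz lemma for the SAT loss, a two-sided comparison of losses, and Rademacher bounds. We did not have access to the appendix of [SAT], so our comparison is with its sketch.

The closest earlier bound we know is that of Wang et al. (2023) for a top-$k$ semantic loss in multi-instance PLL. They also pass through an intermediate loss, and they observe that the probability of a disjunction is at most a sum. Their proof then needs a Lipschitz lemma and the vector contraction inequality of Cortes et al. (2016) and Maurer (2016), which rests on Khintchine's inequality. Feng et al. (2020b) also use vector contraction for PLL. Our first proof needs none of these three tools.

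The auxiliary losses below are not new. The first is, up to an affine change, the mean absolute error loss for complementary labels of Feng et al. (2020a). The second is a ramp applied to the margin of Nguyen & Caruana (2008). Rounding bounded variables to signs is a classical convexity device. Our second proof replaces one sign at a time, following Meir & Zhang (2003), Maurer (2016) and Cortes et al. (2016). Contraction in the sup norm has also been studied by Foster & Rakhlin (2019). What we add is the counterexample and the use of these ideas for the SAT loss.

## 3 Preliminaries

**Partial label learning.** Let $(X,Y,S)$ consist of an input, a gold label in $[C]$, and a set with $Y\in S\subseteq[C]$. The triples $(x_i,y_i,s_i)$, $i\in[N]$, are independent copies of it. The learner does not see the $y_i$.

**Classifiers.** The class $\mathcal F$ consists of maps $f=(f^1,\dots,f^C)$ into the probability simplex. The prediction $[f](x)$ is a label maximizing $f^j(x)$, with ties broken by a fixed rule. We write

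$$\mathcal R^{01}(f):=P([f](X)\ne Y),\qquad \widehat{\mathcal R}^{SAT}(f):=\frac1N\sum_i\ell^{SAT}(f(x_i),s_i).$$

Logarithms are natural, and suprema are assumed measurable.

**Rademacher complexity.** With independent uniform signs $\varepsilon_{ij}$, put

$$\Re_N(\mathcal F):=\frac1N\,\mathbb E\sup_{f\in\mathcal F}\sum_{i,j}\varepsilon_{ij}f^j(x_i).$$

This is the usual complexity of a vector-valued class (Cortes et al., 2016; Maurer, 2016), and it is how we read (1). Our upper bounds remain true for any larger quantity, such as the sum of the $C$ coordinatewise complexities. Our refutation of (1) does not depend on this choice.

**Uniform deviation.** We quote one result, the textbook consequence of symmetrization and McDiarmid's inequality (Mohri et al., 2018, Theorem 3.3). For a loss $h(p,s)\in[0,1]$ and independent uniform signs $\sigma_i$, let

$$\operatorname{Rad}(h):=\frac1N\,\mathbb E\sup_{f\in\mathcal F}\sum_i\sigma_i h(f(x_i),s_i).$$

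For $\delta\in(0,1)$, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies

$$\mathbb E\,h(f(X),S)\le\frac1N\sum_i h(f(x_i),s_i)+2\operatorname{Rad}(h)+\sqrt{\frac{\log(1/\delta)}{2N}}.\tag{2}$$

## 4 Methodology

### 4.1 Replacing the SAT Loss by a Bounded Loss

Write $\pi(p,s):=\prod_{j\in s}(1-p_j)$, so that $\ell^{SAT}=-\log(1-\pi)\ge\pi$. We apply (2) to the *missed mass* $m$ or to the *ramp loss* $r$:

$$m(p,s):=\sum_{j\notin s}p_j,\qquad r(p,s):=1-\max_j p_j+\max_{j\notin s}p_j.$$

An empty maximum is $0$. Both losses take values in $[0,1]$.

**Example 4.1.** Take $p=(0.45,0.55,0)$ and $s=\{1\}$. The prediction is outside $s$, so the partial zero-one loss is $1$. Here $m=0.55$, $r=1$ and $\ell^{SAT}=\log(1/0.45)<0.8$.

**Remark 4.2.** The sketch in [SAT] uses the partial zero-one loss as a lower bound for $\ell^{SAT}$. Example 4.1 shows that this step fails.

## 5 Theoretical Analysis

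**Definition 5.1** (Ambiguity). Let $\gamma\in(0,1)$. A distribution has *ambiguity degree at most $\gamma$* if, almost surely, $P(j\in S\mid X,Y)\le\gamma$ for all $j\ne Y$. It has *independent flipping* if the events $\{j\in S\}$ are mutually independent given $(X,Y)$.

The uniform setting of [SAT] has all these probabilities equal to $\gamma$. The usual way of generating it flips each false label independently.

### 5.1 Necessity of a Correction

**Proposition 5.2** (The printed bound fails). *Consider three classes, with each false label flipped independently with probability exactly $\gamma$.*

*(i) For $\gamma=0.1$, $\delta=0.05$ and every $N\ge1000$, there are a distribution and a class $\mathcal F=\{f\}$ with $\mathcal R^{01}(f)=1$ and $B(f)<0.94$ on every sample.*

*(ii) For every $0<c<2$ and $\delta\in(0,1)$, there are $\gamma$, $N$, a distribution and a class $\mathcal F$ such that, on every sample, some $f\in\mathcal F$ has $\mathcal R^{01}(f)>cB(f)$.*

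Part (i) uses the constant classifier of Example 4.1. Part (ii) uses classifiers that memorize the sample and are barely wrong elsewhere. Appendix A.1 gives the proof and checks other readings of (1).

### 5.2 Error Bound under Independent Flipping

**Theorem 5.3** (Error bound with the optimal factor). *Assume independent flipping and ambiguity degree at most $\gamma$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*

$$\mathcal R^{01}(f)\le\frac2{1-\gamma}\left(\widehat{\mathcal R}^{SAT}(f)+2\,\Re_N(\mathcal F)+\sqrt{\frac{\log(1/\delta)}{2N}}\right)\le 2B(f).$$

*Proof Sketch.* The missed mass is at most $\ell^{SAT}$, and its mean is at least $\frac{1-\gamma}2\mathcal R^{01}(f)$. It is linear in $f$, and its centered coefficients round to independent uniform signs. Hence $\operatorname{Rad}(m)\le\Re_N(\mathcal F)$, and (2) finishes the proof. See Appendix A.2.

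**Remark 5.4.** The flipping probabilities may depend on the input and on the label. The number of classes enters only through $\Re_N(\mathcal F)$.

### 5.3 Error Bound under Small Ambiguity Alone

**Theorem 5.5** (Error bound for dependent candidates). *Assume only that the ambiguity degree is at most $\gamma$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*

$$\mathcal R^{01}(f)\le\frac1{1-\gamma}\left(e\,\widehat{\mathcal R}^{SAT}(f)+4\,\Re_N(\mathcal F)+\sqrt{\frac{\log(1/\delta)}{2N}}\right)\le eB(f).$$

*Proof Sketch.* The ramp loss is at most $e\,\ell^{SAT}$, and its mean is at least $(1-\gamma)\mathcal R^{01}(f)$. It changes by at most twice the largest change in a coordinate, which gives $\operatorname{Rad}(r)\le2\Re_N(\mathcal F)$. See Appendix A.3.

**Remark 5.6.** The confidence term is the same as in (1). The complexity term is no larger once $(C-1)\gamma\ge3$, which holds for every setting in Table 1 of [SAT]. If the SAT loss is measured in bits, its coefficient becomes $e\ln2<2$. The optimal correction factor is then $2$ even without independence.

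## 6 Conclusions

The error bound of [SAT] needs a larger absolute constant, but it does not need the factor $\sqrt{(C-1)\gamma+1}$. Once corrected, it follows in a few lines from the basic Rademacher inequality. The optimal correction is $2$ under independent flipping. For dependent candidates and natural logarithms it lies in $[2,e]$, and we have not determined it.

## A Proofs

The three proofs can be read separately.

### A.1 Proof of Proposition 5.2

Let $X$ be uniform on $[0,1]$ and let $Y=1$. Fix $0<v<1/2$ and $v\le u\le1$. Let $\mathcal F$ consist of the functions

$$f_T(x)=\begin{cases}(u,\,1-u,\,0),&x\in T,\\(v,\,1-v,\,0),&x\notin T,\end{cases}\qquad T\subset[0,1]\text{ finite}.$$

Every $f_T$ has error $1$. The sample points are almost surely distinct, so their membership in $T$ can be chosen freely. Hence

$$\Re_N(\mathcal F)=(u-v)\,\mathbb E\max\{\varepsilon_{11}-\varepsilon_{12},0\}=\frac{u-v}2.$$

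Take $T=\{x_1,\dots,x_N\}$. Since $1\in s_i$, each sample has SAT loss at most $\log(1/u)$. Therefore

$$B(f_T)\le\frac1{1-\gamma}\left(\log\frac1u+\sqrt{2\gamma+1}\,(u-v)+\sqrt{\frac{\log(1/\delta)}{2N}}\right).\tag{3}$$

For (i), take $u=v=0.45$. The class has one element, and (3) is at most $(0.799+0.039)/0.9<0.94$.

For (ii), take $u=1$. The right side of (3) tends to $1/2$ as $v\uparrow1/2$, $\gamma\downarrow0$ and $N\to\infty$. ∎

**Other readings of (1).**

- *Another normalization of the complexity.* A one-element class has complexity $0$, or $O(N^{-1/2})$ if absolute values are used. So (i) survives for large $N$.
- *Another base of logarithms.* The empirical loss in (ii) is zero, so (ii) holds in every base.
- *Base 2 together with a doubled complexity.* For this class, doubling also gives the sum of the coordinatewise complexities. With $u=3/4$, the same limit is $\log_2(4/3)+1/2<0.92$, so the bound still fails.
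- *Excluding $S=[C]$.* The proof never uses independence. It applies equally when $S$ is $\{1\}$, $\{1,2\}$ or $\{1,3\}$ with probabilities $1-2\gamma$, $\gamma$ and $\gamma$.

### A.2 Proof of Theorem 5.3

We may assume that every flipping probability equals $\gamma$. Indeed, if label $j$ has conditional probability $q_j<\gamma$, add it to $S$ independently with probability $(\gamma-q_j)/(1-q_j)$. This can only decrease $\widehat{\mathcal R}^{SAT}$ and changes no other term, so the bound for the enlarged sets implies the original one.

**Comparison.** By the union bound,

$$\ell^{SAT}(p,s)\ge\pi(p,s)\ge1-\sum_{j\in s}p_j=m(p,s).$$

A wrong prediction forces $f^Y(X)\le1/2$, so

$$\mathbb E\,m(f(X),S)=(1-\gamma)\,\mathbb E[1-f^Y(X)]\ge\frac{1-\gamma}2\,\mathcal R^{01}(f).$$

By (2), it remains to show that $\operatorname{Rad}(m)\le\Re_N(\mathcal F)$.

**Rounding.** Condition on all the pairs $(x_i,y_i)$, and put $w_{ij}:=\sigma_i(\gamma-\mathbb 1\{j\in s_i\})\in[-1,1]$. Since the scores sum to one,

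$$\sigma_i\,m(f(x_i),s_i)=\sum_jw_{ij}f^j(x_i)+(1-\gamma)\sigma_i.$$

The last term has mean zero and does not depend on $f$.

Given $w$, draw independent signs $\varepsilon_{ij}$ with means $w_{ij}$. For every nonempty $I\subseteq[N]\times[C]$,

$$\mathbb E\prod_{(i,j)\in I}\varepsilon_{ij}=\mathbb E\prod_{(i,j)\in I}w_{ij}=0.$$

To see this, suppose first that $I$ contains a pair with $j\ne y_i$. Then the factor $\gamma-\mathbb 1\{j\in s_i\}$ has mean zero and is independent of all the other factors. Otherwise, the product is a constant times a nonempty product of distinct $\sigma_i$.

These moments determine the law of $\varepsilon$, so after averaging over $w$ the $\varepsilon_{ij}$ are independent uniform signs. Since $w=\mathbb E[\varepsilon\mid w]$, Jensen's inequality gives

$$\mathbb E\sup_f\sum_i\sigma_i m(f(x_i),s_i)=\mathbb E\sup_f\sum_{i,j}w_{ij}f^j(x_i)\le\mathbb E\sup_f\sum_{i,j}\varepsilon_{ij}f^j(x_i).$$

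Average over the $(x_i,y_i)$ and divide by $N$. ∎

### A.3 Proof of Theorem 5.5

**Comparison.** The ramp loss equals $1$ when the prediction lies outside $S$. Given $(X,Y)$, a wrong prediction lies outside $S$ with probability at least $1-\gamma$. Hence

$$\mathbb E\,r(f(X),S)\ge(1-\gamma)\,\mathcal R^{01}(f).$$

Next we show $r\le e\pi$, which gives $r\le e\,\ell^{SAT}$. Let $a$ maximize $p_j$. Put $t=1-p_a$ and $b=\max_{j\notin s}p_j$, so that $r=t+b$. If $t=0$, then $r=\pi=\mathbb 1\{a\notin s\}$. If $t>0$, every $j$ satisfies

$$\frac1{1-p_j}=1+\frac{p_j}{1-p_j}\le e^{p_j/t}.$$

When $a\notin s$, the labels in $s$ have total mass at most $t$, so $\pi\ge1/e=r/e$. When $a\in s$, the other labels in $s$ have total mass at most $t-b$, so

$$\pi\ge t\,e^{-(t-b)/t}=\frac{t\,e^{b/t}}e\ge\frac{t+b}e=\frac re.$$

By (2), it remains to show that $\operatorname{Rad}(r)\le2\Re_N(\mathcal F)$.

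**Replacing one sign.** Fix $(x,s)$ and write $r_f=r(f(x),s)$. The definition of $r$ gives $r_f-r_g\le2\max_j|f^j(x)-g^j(x)|$. For any bounded $A:\mathcal F\to\mathbb R$,

$$\begin{aligned}
\mathbb E_\sigma\sup_f\,[A(f)+\sigma r_f]
&=\tfrac12\sup_{f,g}\,[A(f)+A(g)+r_f-r_g]\\
&\le\max_j\tfrac12\sup_{f,g}\,[A(f)+A(g)+2f^j(x)-2g^j(x)]\\
&=\max_j\mathbb E_\varepsilon\sup_f\,[A(f)+2\varepsilon_jf^j(x)]\\
&\le\mathbb E_\varepsilon\sup_f\Big[A(f)+2\sum_k\varepsilon_kf^k(x)\Big].
\end{aligned}$$

The second line drops the absolute value by the symmetry between $f$ and $g$. The last line is Jensen's inequality in the signs $\varepsilon_k$ with $k\ne j$.

Apply this for $i=1,\dots,N$ in turn, conditioning on the sample and on all other signs, with $A$ the sum of the other terms. Each $\sigma_i r(f(x_i),s_i)$ is replaced by $2\sum_j\varepsilon_{ij}f^j(x_i)$. Thus $\operatorname{Rad}(r)\le2\Re_N(\mathcal F)$. ∎
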